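# Maximin Share Guarantees for Completion of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the completion model of Prakash HV, Igarashi and Vaish, some goods are frozen in the agents' bundles and only the rest can be allocated. They showed that no constant fraction of the maximin share (MMS) can be guaranteed, even if the frozen allocation is Pareto optimal. We ask what can be guaranteed, and which feature of the frozen allocation decides it. For $n$ agents and a Pareto optimal frozen allocation, the optimal fraction is exactly $1/n$, for both additive and monotone subadditive valuations. More generally, let $e_1\le\dots\le e_n$ be the out-degrees of the envy graph of the frozen allocation. A positive guarantee for this graph exists if and only if $e_j<j$ for all $j$. In that case, with $\lambda=\max_j j/(j-e_j)$, the reciprocal of the optimal guarantee has the same integer part as $\lambda$ for additive valuations. For monotone subadditive valuations, it lies between $\lfloor\lambda\rfloor$ and $\lambda+200$.

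## 1 Introduction

A division of goods often begins with commitments that cannot be undone, such as the specific bequests in a will. Prakash HV, Igarashi and Vaish [14] model these as *frozen* goods and ask for a fair *completion*, that is, a fair way to add the remaining goods. They adapt the maximin share [5] accordingly: an agent distributes the remaining goods over the frozen bundles and is credited with the worst resulting bundle.

Without frozen goods, every agent can receive a constant fraction of her maximin share [12, 16, 17]. With arbitrary frozen goods, no positive guarantee exists. A natural remedy is to assume that the frozen allocation is Pareto optimal. This restores the full share for binary valuations, but for additive valuations it does not permit a fraction above $2/H_n$, where $H_n$ is the harmonic number [14]. To our knowledge, no positive guarantee was known for this case.

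The loss is in fact much more than logarithmic. Suppose that $n$ identical goods remain. One agent has no frozen good, and values each other agent's frozen good as much as all the remaining goods together. Her share is therefore $n$ goods. The other agents care very little about frozen goods, so each of them needs one remaining good. The first agent is left with $1/n$ of her share.

In this example, one agent envies everyone else. This suggests our question: *how much of the maximin share can be guaranteed, given who envies whom under the frozen allocation?*

| Frozen allocation | Additive | Subadditive |
|---|---|---|
| Pareto optimal | $n$ (Cor. 2) | $n$ (Th. 3) |
| Pareto optimal, each agent envies at most $t$ others ($1\le t<n$) | $t+1$ (Cor. 2) | in $[t+1,\ t+201]$ (Th. 4) |
| Given envy graph, $e_j<j$ for all $j$ | in $[\lfloor\lambda\rfloor,\ \max\{\lambda,2\}]$ (Cor. 1) | in $[\lfloor\lambda\rfloor,\ \lambda+200]$ (Th. 4) |
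| Any other envy graph | $\infty$ (Cor. 1) | $\infty$ (Cor. 1) |

**Table 1:** *The reciprocal of the optimal MMS guarantee. Here $e_1\le\dots\le e_n$ are the out-degrees of the envy graph, and $\lambda=\max_j j/(j-e_j)$.*

**Our Contributions.** We show that the answer is governed by how many others each agent envies (Table 1).

- For *additive* valuations, we determine which envy graphs admit a positive guarantee. For each of them, we determine the integer part of the reciprocal of the optimal guarantee. If $\lambda\ge2$ is an integer, the optimum is exactly $1/\lambda$ and is attained in polynomial time.
- For additive valuations and a *Pareto optimal* frozen allocation, the agents can simultaneously receive the fractions $1,\frac12,\dots,\frac1n$ of their shares, in a suitable order. In the worst case, no entry can be raised unless another drops to zero. The harmonic number of [14] turns out to be the exact answer for lotteries.
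- For *monotone subadditive* valuations, the bound $1/n$ holds for every envy graph that admits a positive guarantee. For each such graph, passing from additive to subadditive valuations increases the reciprocal of the optimal guarantee by at most an additive constant. These results are existential.

**Related Work.** Deligkas et al. [7] study envy-based extensions of partial allocations. Boehmer and Kreisel [4] study initial utilities on which all agents agree. The bound $1/n$ is tight in that setting too (Proposition 2).

Christodoulou et al. [6] let each agent have her own number of bundles and her own approximation factor, with positive results mainly for at most four agents. Lemma 1 below leads to problems of this form, and their cut-and-choose lemma gives the two-agent case of Corollary 2(a). Agent-specific factors also appear in [2]. Farhadi et al. [8] prove a tight bound of $1/n$ for a different benchmark, the weighted maximin share.

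Our additive algorithm is a prioritized form of bag filling [11]. Without envy, it recovers the familiar factor $n/(2n-1)$ [3]. Theorem 3 uses the lone-divider method with envy-free matchings [1]; Feige's residual maximin share [10] gives a related $1/n$ bound without frozen goods. Theorem 4 relies on the recent constant-factor guarantee for the standard subadditive problem [16] (see also [17]) and on Feige's rounding theorem [9]. The idea of serving groups separately and then resolving overlaps comes from [9, 13, 15]. Our addition is a count that avoids any multiplicative loss in $\lambda$.

## 2 Preliminaries

**Problem instance.** There are $n$ agents and a finite set $M$ of goods. Each agent $i$ has a valuation $v_i:2^M\to\mathbb R_+$ with $v_i(\emptyset)=0$. Throughout, valuations are monotone and *subadditive*, meaning that $v_i(S\cup T)\le v_i(S)+v_i(T)$. A valuation is *additive* if $v_i(S)=\sum_{g\in S}v_i(g)$.

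**Frozen allocation and completion.** The frozen allocation $F=(F_1,\dots,F_n)$ consists of disjoint bundles, and $U=M\setminus\bigcup_iF_i$ is the set of unallocated goods. A completion is a partition $(C_1,\dots,C_n)$ of $U$, under which agent $i$ receives $A_i=F_i\cup C_i$. By monotonicity, it suffices to construct disjoint sets $C_i$. We call $F$ *Pareto optimal* if no redistribution of the frozen goods helps some agent and hurts none.

**Maximin share.** Following [14], the maximin share of agent $i$ is
$$\mu_i=\max_{(C_1,\dots,C_n)}\ \min_{h}\ v_i(F_h\cup C_h),$$
where the maximum is over completions. A completion is $\alpha$-MMS if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.

**Envy graph and guarantees.** The *envy graph* $G$ has an edge $(i,h)$ when $v_i(F_h)>v_i(F_i)$. Let $e_i$ be the out-degree of $i$.

A vector $(\alpha_i)\in[0,1]^n$ is a *guarantee* for $G$ under a class of valuations if every instance in the class with envy graph $G$ has a completion with $v_i(A_i)\ge\alpha_i\mu_i$ for all $i$. It is *positive* if all its entries are. Let $\alpha_{\rm add}(G)$ and $\alpha_{\rm sub}(G)$ be the suprema of the $\alpha$ for which $(\alpha,\dots,\alpha)$ is a guarantee under additive and subadditive valuations, respectively. Clearly $\alpha_{\rm sub}(G)\le\alpha_{\rm add}(G)$.

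**Rankings.** A *ranking* of $G$ is a numbering of the agents by $1,\dots,n$ such that $e_j<j$ for every $j$. Given a ranking, define
$$\lambda_j=\frac{j}{j-e_j},\qquad\text{so that}\qquad 1\le\lambda_j\le e_j+1\le j.$$

If $F$ is Pareto optimal, then $G$ is acyclic, since bundles could otherwise be traded along a cycle. Numbering the agents so that each envies only smaller numbers then gives a ranking. Graphs with cycles may also have rankings.

Let $e_{(j)}$ be the $j$-th smallest out-degree. In any ranking, some agent $i\le j$ has $e_i\ge e_{(j)}$. Hence $e_{(j)}<j$ and $\lambda_i\ge j/(j-e_{(j)})$. So if a ranking exists, sorting by out-degree gives one, and it minimizes $\max_j\lambda_j$. We denote this minimum by
$$\lambda(G)=\max_j\frac{j}{j-e_{(j)}}.$$

**Witness sets.** Our positive results use the maximin share only through the following fact.

**Lemma 1.** *Each agent $i$ has $n-e_i$ disjoint subsets of $U$, called her witness sets, each of value at least $\mu_i-v_i(F_i)$. One of them, $P_i$, satisfies $v_i(F_i\cup P_i)\ge\mu_i$.*

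*Proof.* Let the completion $(P_1,\dots,P_n)$ attain $\mu_i$. Take the sets $P_h$ for the agents $h$ whom $i$ does not envy, including $i$ herself. For each of them, $\mu_i\le v_i(F_h\cup P_h)\le v_i(F_i)+v_i(P_h)$. ∎

## 3 Additive Valuations

**Achievable Guarantees.** An agent who envies many others has few witness sets, so she must be protected from losing valuable bundles. We hand out minimal acceptable bundles and give such agents priority.

**Theorem 1.** *Suppose valuations are additive and the envy graph has a ranking. Fix any ranking, and let*
$$\gamma_j=\min\Big\{\frac{j-e_j}{j},\ \frac{n-e_j}{2n-j}\Big\}.$$
*Then $\gamma_j=1/\lambda_j$ if $\lambda_j\ge2$, and $\gamma_j>1/2$ otherwise. Moreover:*

*(a) A completion with $v_j(A_j)\ge\gamma_j\mu_j$ for all $j$ can be computed in polynomial time.*

*(b) Some completion satisfies these inequalities and also $v_1(A_1)\ge\mu_1$.*

*Proof.* As $u$ increases from $0$, the ratio $(j-e_j+u)/(j+2u)$ moves monotonically from $1/\lambda_j$ towards its limit $1/2$. Its minimum over $0\le u\le n-j$ is thus $\gamma_j$, and the first assertion follows.

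*Thresholds.* Let $V_j(s)$ be agent $j$'s value for $U$ after her $s$ best goods are deleted, with $V_j(s)=0$ if $s\ge|U|$. Define
$$\tau_j=\min_{s\in\{0,\dots,n-j\}}\frac{V_j(s)}{2n-j-2s}.$$
Say that $j$ *accepts* $B\subseteq U$ if $v_j(B)\ge\tau_j$.

Let $\delta_j=\max\{0,\mu_j-v_j(F_j)\}$. Deleting $s$ goods affects at most $s$ witness sets, so $V_j(s)\ge(n-e_j-s)\delta_j$. Substituting $u=n-j-s$ shows that $\tau_j\ge\gamma_j\delta_j$. An accepted bundle therefore gives $j$ a total value of at least $v_j(F_j)+\gamma_j\delta_j\ge\gamma_j\mu_j$.

*Algorithm.* Let $R$ be the set of remaining goods, initially $U$. While some agent is unserved, choose an inclusion-minimal $B\subseteq R$ among the sets that some unserved agent accepts. Give $B$ to the unserved agent with the largest number who accepts it.

We claim that whenever $w$ agents are unserved, each unserved agent $j$ satisfies
$$v_j(R)\ge w\tau_j. \tag{1}$$
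Among the served agents with numbers above $j$, suppose that $a$ received at most one good and $b$ received at least two. Let $c$ be the number of served agents with numbers below $j$. Then $a+b\le n-j$ and $w=n-a-b-c$.

Removing the $a$ bundles from $U$ leaves value at least $V_j(a)$. Each of the $b$ bundles is a union of two proper subsets. By minimality $j$ accepts neither, so the bundle is worth less than $2\tau_j$ to her. Each of the $c$ bundles is worth less than $\tau_j$ to her, since she had priority over its recipient. Hence
$$v_j(R)\ge(2n-j-2a-2b-c)\tau_j=\big(w+(n-j-a-b)\big)\tau_j\ge w\tau_j.$$

By (1), the algorithm can always continue. A minimal set is found by deleting goods from $R$ one at a time, and the thresholds are computed without knowing the shares. This proves (a).

*Part (b).* Run the algorithm on agents $2,\dots,n$, but count agent 1 in $w$. The proof of (1) is unchanged for $j\ge2$.

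Since $e_1=0$, agent 1 can partition $U$ into $n$ piles, each worth at least $\delta_1$ to her. We maintain a partition of $R$ into $w$ such piles. While $w\ge2$, inequality (1) shows that an unserved agent $j\ge2$ accepts some pile. Choose the minimal set $B$ inside this pile, and merge the rest of the pile into another one. The last pile goes to agent 1. ∎

**Limits on Guarantees.** We next show that every positive guarantee is bounded by one that comes from a ranking, up to rounding.

Given a loopless directed graph $G$ and numbers $K\ge1>\varepsilon>0$, construct a frozen allocation $F(G,K,\varepsilon)$ as follows. Each agent $h$ with an incoming edge holds one good $f_h$, and the others hold nothing. Agent $h$ values $f_h$ at $\varepsilon$. Another agent $i$ values it at $K$ if $(i,h)$ is an edge, and at $0$ otherwise. The envy graph is $G$, and two further properties hold.

1. *If agent $i$ has $n-e_i$ disjoint subsets of $U$ of value at least $z$ each, where $z\le K$, then $\mu_i\ge z$.* She adds these subsets to the bundles that she does not envy.
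2. *If $G$ is acyclic, the frozen allocation is Pareto optimal.* A redistribution that hurts nobody must give each owner a good, so it permutes the goods among the owners. Every nontrivial cycle of this permutation would be a cycle of $G$.

**Theorem 2.** *Let $(\alpha_i)$ be a positive guarantee for $G$ under additive valuations. Then $G$ has a ranking under which $\alpha_j\le1/\lfloor\lambda_j\rfloor$ for every agent $j$. This holds even if the guarantee is required only for frozen allocations of the form $F(G,K,\varepsilon)$.*

*Proof.* Say that a number $j$ *suits* agent $i$ if $j>e_i$ and $\alpha_i\lfloor j/(j-e_i)\rfloor\le1$. If every $j\in\{1,\dots,n\}$ suits at least $j$ agents, we can assign the numbers $1,2,\dots,n$ greedily and obtain the desired ranking.

Suppose instead that for some $j$, the set $S$ of agents whom $j$ does not suit has size at least $n-j+1$. Use the frozen allocation $F(G,n,\varepsilon)$. Let $U$ consist of $n-j$ *large* goods and $j$ *small* goods, valued as follows.

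- An agent $i\notin S$ values all $n$ goods at $1$. Thus $\mu_i\ge1$.
- An agent $i\in S$ with $e_i\ge j$ values large goods at $1$ and small goods at $0$. Since $n-e_i\le n-j$, we have $\mu_i\ge1$.
- An agent $i\in S$ with $e_i<j$ values large goods at $q_i=\lfloor j/(j-e_i)\rfloor$ and small goods at $1$. The large goods and $j-e_i$ groups of $q_i$ small goods show that $\mu_i\ge q_i\ge1$. Since $j$ does not suit her, $\alpha_iq_i>1$.

Choose $\varepsilon<\min_i\alpha_i$ such that $1+\varepsilon<\alpha_iq_i$ for every agent of the third kind. A completion meeting the guarantee gives every agent at least one good of $U$, and hence exactly one. As $|S|>n-j$, some $i\in S$ receives a small good. Her value is at most $\varepsilon$ if she is of the second kind, and at most $1+\varepsilon$ if she is of the third. In both cases it is below $\alpha_i\mu_i$, a contradiction. ∎

**Corollary 1.** *If $G$ has no ranking, then $\alpha_{\rm add}(G)=0$. Otherwise,*
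$$\lfloor\lambda(G)\rfloor\le\frac1{\alpha_{\rm add}(G)}\le\max\{\lambda(G),2\}\qquad\text{and}\qquad\Big\lfloor\frac1{\alpha_{\rm add}(G)}\Big\rfloor=\lfloor\lambda(G)\rfloor.$$

*Proof.* Theorem 2 gives the first assertion. It also gives the left inequality, since every ranking has some $\lambda_j\ge\lambda(G)$. Theorem 1, applied to the sorted ranking, gives the right inequality. It also gives $1/\alpha_{\rm add}(G)<2$ when $\lambda(G)<2$. The equality follows. ∎

**Corollary 2.** *Consider additive instances whose frozen allocation is Pareto optimal.*

*(a) Under any ranking, some completion gives each agent $j$ at least $\mu_j/j$. If each agent $j$ envies exactly $1,\dots,j-1$, then every positive guarantee has $\alpha_j\le1/j$ for all $j$.*

*(b) If each agent envies at most $t$ others, where $1\le t<n$, then a $\frac1{t+1}$-MMS completion can be computed in polynomial time. No larger factor can be guaranteed, even with only $t$ frozen goods.*

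*In particular, the optimal guarantee for $n$ agents is $1/n$.*

*Proof.* The positive statements follow from Theorem 1 and $\lambda_j\le e_j+1\le j$. The graph in (a) has only one ranking, and it has $\lambda_j=j$. For (b), let $i$ envy $h$ exactly when $h\le\min\{i-1,t\}$. This graph has $t$ envied agents and $\lambda(G)=t+1$. Both graphs are acyclic, so Theorem 2 applies with Pareto optimal frozen allocations. ∎

Thus a single frozen good lowers the optimal guarantee to exactly $1/2$, for every $n\ge2$.

**Randomized Completions.** The logarithmic loss found in [14] is the true loss if shares need only be met in expectation. The proof is in Appendix A.

**Proposition 1.** *For additive valuations and any envy graph $G$, the largest fraction of the maximin share that a lottery over completions can always give every agent in expectation is $\big(\sum_i\frac1{n-e_i}\big)^{-1}$. Over Pareto optimal frozen allocations, the worst case is $1/H_n$.*

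## 4 Subadditive Valuations

**The Worst Case.** For subadditive valuations, an agent's frozen goods may be substitutes for what she receives, and the values of her witness sets need not add up. We therefore count covers instead of values.

Suppose each agent has a family of *acceptable* sets that is closed under taking supersets. For $h\ge1$, call a set *$h$-robust* for her if it is not contained in a union of $h$ unacceptable sets, not necessarily distinct. Every set is $0$-robust. For $h\ge1$, an $h$-robust set is acceptable and $(h-1)$-robust. It remains $(h-1)$-robust after an unacceptable set is deleted from it.

**Lemma 2.** *Suppose each agent $j\in\{1,\dots,n\}$ has $n-j+1$ disjoint sets that are $(n-1)$-robust for her, one of which is $n$-robust. Then the agents can be given disjoint acceptable sets.*

The proof, given in Appendix B, rests on two observations. An agent's spare sets compensate her when someone else takes a single valuable good. Once no single good is acceptable, two robust sets suffice to cut $n$ acceptable pieces.

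**Theorem 3.** *For subadditive valuations, a $\frac1n$-MMS completion exists whenever the envy graph has a ranking. In particular, it exists for every Pareto optimal frozen allocation, and $1/n$ is the optimal guarantee over these allocations.*

*Proof.* Assume $n\ge2$ and fix a ranking. Let $S\subseteq U$ be acceptable to $j$ if $v_j(F_j\cup S)\ge\mu_j/n$. Agent $j$ has $n-e_j\ge n-j+1$ witness sets.

Her distinguished witness set $P_j$ is $n$-robust, since a cover by unacceptable sets $S_1,\dots,S_n$ would give
$$\mu_j\le v_j(F_j\cup P_j)\le\sum_{r=1}^nv_j(F_j\cup S_r)<\mu_j.$$
Now suppose a witness set $P$ is covered by unacceptable sets $S_1,\dots,S_{n-1}$. By monotonicity, $v_j(F_j)$ and all the values $v_j(S_r)$ are below $\mu_j/n$. Then
$$\mu_j\le v_j(F_j)+v_j(P)\le v_j(F_j)+\sum_{r=1}^{n-1}v_j(S_r)<\mu_j,$$
a contradiction. So all her witness sets are $(n-1)$-robust, and Lemma 2 applies. Optimality follows from Corollary 2. ∎

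**Arbitrary Envy Graphs.** We now show that the additive formula remains correct up to an additive constant. We use two known results for monotone subadditive valuations.

**Fact 1** ([16, Corollary 1.2]). *Every instance without frozen goods has a $\frac18$-MMS allocation.*

**Fact 2** (Feige [9], as stated in [13, Theorem 2.3]). *Let $D\ge2$ be a power of two, and let $(B_i)$ be bundles such that each good lies in at most $D$ of them. Suppose $v_i(g)\le\eta_i$ for all $g\in B_i$, where $\eta_i\ge0$. Then there are disjoint sets $C_i\subseteq B_i$ with $v_i(C_i)\ge\big(v_i(B_i)-(D-1)\eta_i\big)/D$ for all $i$.*

Both facts lose a constant factor. To keep this factor from multiplying $\lambda$, we apply them only to pieces whose value is a constant multiple of the agent's target. The agents of highest priority may have too few pieces to compete with everyone. However, the supply of pieces grows so quickly along the priority order that a constant number of groups suffices.

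**Theorem 4.** *Suppose valuations are subadditive and the envy graph $G$ has a ranking. Under any ranking, some completion satisfies $v_j(A_j)\ge\mu_j/(\lambda_j+200)$ for all $j$. Consequently,*
$$\lfloor\lambda(G)\rfloor\le\frac1{\alpha_{\rm sub}(G)}\le\lambda(G)+200.$$
*If $\lambda(G)\ge576$, the last bound improves to $\lambda(G)+25$.*

*Proof.* The left inequality follows from Corollary 1. Let $(D,L,y)$ be either $(4,56,5/2)$ or $(2,24,23)$. In both cases,
$$L=8(2D-1)\qquad\text{and}\qquad\sum_{h=0}^{D-1}(1+y)^h\ge L+1. \tag{2}$$
Put $\kappa_j=\max\{\lambda_j,\ 1+y(L+1)\}$. We will give each agent $j$ value at least $\mu_j/(\kappa_j+L+1)$. For the first triple, this denominator is at most $\lambda_j+200$. For the second, it equals $\max\{\lambda_j,576\}+25$. The bounds on $\alpha_{\rm sub}(G)$ then follow from the sorted ranking.

For each agent with $\mu_j>0$, scale her valuation so that $\mu_j=\kappa_j+L+1$. Her target is now $1$.

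*Step 1: Single goods.* Consider the agents in the order $n,n-1,\dots,1$. If $\mu_j=0$ or $v_j(F_j)\ge1$, agent $j$ is satisfied and takes nothing. Otherwise, she takes one remaining good of value at least $1$ if there is one, and *waits* if there is none.

Let $R$ be the set of goods left at the end, and let $w$ be the number of waiting agents. We may assume $w\ge1$. Every waiting agent values every good in $R$ below $1$.

*Step 2: Counting pieces.* Let $j$ be the $p$-th agent to wait. We claim that $R$ contains at least
$$\frac{w}{L+1}+(p-1)y \tag{3}$$
disjoint *pieces*, each worth at least $L$ to her.

Before her turn, at most $n-j-(p-1)$ goods were taken. So she then had at least $k=j-e_j+p-1$ intact witness sets; call $k$ of them $Q_1,\dots,Q_k$. Since $v_j(F_j)<1$, each is worth more than $\kappa_j+L$ to her. After her turn, at most $j-1-(w-p)$ goods were taken, each worth less than $1$ to her. By subadditivity,
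$$\sum_{r=1}^kv_j(Q_r\cap R)\ge k(\kappa_j+L)-(j-1-w+p).$$

From each set $Q_r\cap R$, repeatedly remove an inclusion-minimal subset of value at least $L$. Each such piece is worth less than $L+1$, and the final remainder is worth less than $L$. By subadditivity, we obtain at least $(v_j(Q_r\cap R)-L)/(L+1)$ pieces. Summing over $r$ and using $(j-e_j)\kappa_j\ge j$, the total number of pieces is at least
$$\frac{k\kappa_j-(j-1-w+p)}{L+1}\ \ge\ \frac{w+(p-1)(\kappa_j-1)}{L+1}.$$
Since $\kappa_j-1\ge y(L+1)$, this proves the claim.

*Step 3: Grouping and rounding.* Define
$$x_0=0,\qquad x_{h+1}=x_h+\Big\lceil\frac w{L+1}+yx_h\Big\rceil.$$
By (2), we have $x_D\ge\frac{w}{L+1}\sum_{h=0}^{D-1}(1+y)^h\ge w$. For $0\le h<D$, let group $h$ consist of the waiting agents whose position $p$ satisfies $x_h<p\le x_{h+1}$. These groups contain all waiting agents.

By (3), each member of group $h$ has at least $x_{h+1}-x_h$ pieces, which is at least the size of her group. In the instance consisting of this group and the goods $R$, with nothing frozen, her maximin share is therefore at least $L$.

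Apply Fact 1 separately to each nonempty group. Every waiting agent $j$ obtains a set $B_j\subseteq R$ with $v_j(B_j)\ge L/8=2D-1$, and each good is used at most $D$ times. Fact 2, with $\eta_j=1$, gives disjoint sets $C_j\subseteq R$ with
$$v_j(C_j)\ge\frac{(2D-1)-(D-1)}{D}=1.$$
Every agent now meets her target. ∎

## 5 Conclusion

The out-degrees of the frozen envy graph decide whether any fraction of the maximin share can be guaranteed. When one can, they determine the reciprocal of the best fraction to within $1$ for additive valuations, and to within an absolute constant for subadditive valuations.

We have not determined $\alpha_{\rm add}(G)$ exactly when $\lambda(G)$ equals $1$ or is not an integer. The case $\lambda(G)=1$ contains the standard MMS approximation problem. The constant $200$ is unlikely to be tight, and it would be useful to have efficient algorithms for the results of Section 4. Finally, our guarantees survive Pareto improvements among completions, but they cannot in general be combined with Pareto optimality over all goods (Proposition 2).

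## References

[1] E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences*, 2022.

[2] H. Akrami, J. Garg, E. Sharma, and S. Taki. Improving approximation guarantees for maximin share. arXiv:2307.12916.

[3] M. Babaioff, T. Ezra, and U. Feige. On best-of-both-worlds fair-share allocations. *WINE*, 2022.

[4] N. Boehmer and L. Kreisel. Fair allocation with initial utilities. arXiv:2602.14850.

[5] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.

[6] G. Christodoulou, V. Christoforidis, S. Mastrakoulis, and A. Sgouritsa. Maximin share guarantees for few agents with subadditive valuations. arXiv:2502.05141.

[7] A. Deligkas, E. Eiben, R. Ganian, T.-L. Goldsmith, and S. D. Ioannidis. The complexity of extending fair allocations of indivisible goods. arXiv:2503.01368.

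[8] A. Farhadi, M. Ghodsi, M. Hajiaghayi, S. Lahaie, D. Pennock, M. Seddighin, S. Seddighin, and H. Yami. Fair allocation of indivisible goods to asymmetric agents. *JAIR*, 2019.

[9] U. Feige. From multi-allocations to allocations, with subadditive valuations. arXiv preprint, 2025.

[10] U. Feige. The residual maximin share. arXiv preprint, 2025.

[11] M. Ghodsi, M. Hajiaghayi, M. Seddighin, S. Seddighin, and H. Yami. Fair allocation of indivisible goods: Improvements and generalizations. *EC*, 2018.

[12] D. Kurokawa, A. D. Procaccia, and J. Wang. Fair enough: Guaranteeing approximate maximin shares. *Journal of the ACM*, 2018.

[13] B. Li and A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073.

[14] V. Prakash HV, A. Igarashi, and R. Vaish. Fair and efficient completion of indivisible goods. arXiv:2406.09468.

[15] M. Seddighin and S. Seddighin. Beating the logarithmic barrier for the subadditive maximin share problem. arXiv:2506.05613.

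[16] Constant-MMS allocations with subadditive valuations. arXiv:2612.31277.

[17] Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816.

# Appendix

## A Omitted Material from Section 3

*Proof of Proposition 1.* Let $\sigma=\sum_i1/(n-e_i)$, and note that $\sigma\ge1$. Give all of $U$ to agent $i$ with probability $1/(\sigma(n-e_i))$. By Lemma 1, $v_i(U)\ge(n-e_i)(\mu_i-v_i(F_i))$. Her expected value is therefore at least
$$v_i(F_i)+\frac{\mu_i-v_i(F_i)}{\sigma}\ge\frac{\mu_i}{\sigma}.$$

For the converse, take $F(G,\ell,\varepsilon)$ together with $\ell=n!$ unallocated goods that everyone values at $1$. Then $\mu_i\ge\ell/(n-e_i)$, while every completion has total value at most $\ell+n\varepsilon$. An achievable fraction $\alpha$ thus satisfies $\alpha\ell\sigma\le\ell+n\varepsilon$. Letting $\varepsilon\to0$ gives $\alpha\le1/\sigma$.

For a Pareto optimal frozen allocation, a ranking gives $e_j\le j-1$, so $\sigma\le H_n$. Equality holds for the acyclic graph of Corollary 2(a). ∎

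**Proposition 2.** *Consider additive instances with Pareto optimal frozen allocations.*

*(a) For $n\ge2$ and $\alpha>1/n$, an $\alpha$-MMS completion may fail to exist even if all agents agree on the values of the frozen goods.*

*(b) For every $\alpha>0$, there is a two-agent instance in which no $\alpha$-MMS completion is Pareto optimal among all allocations of $M$.*

*Proof.* (a) Choose $x\ge n$ with $(1+x)/(nx)<\alpha$. Agent $h$ holds one frozen good that everyone values at $b_h=x^{2(n-h)}$. This is Pareto optimal, because redistribution cannot increase the total value. There are $n$ unallocated goods, each worth $xb_i$ to agent $i$.

Adding one good to each bundle shows that $\mu_i\ge xb_i$. Since $1/x<\alpha$, an $\alpha$-MMS completion gives everyone at least one good, and hence exactly one. Adding all the goods to $F_n$ shows that $\mu_n\ge nx$. But agent $n$ receives only $1+x<\alpha nx$.

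(b) Let $0<\varepsilon<\min\{\alpha,1\}$. Agent 1 holds the only frozen good $f$, with $v_1(f)=\varepsilon$ and $v_2(f)=2$. Two unallocated goods are each worth $1$ to both agents. Then $\mu_1=1$ and $\mu_2=2$, so an $\alpha$-MMS completion gives one unallocated good to each agent. The resulting values are $(1+\varepsilon,1)$. Giving $f$ to agent 2 and both other goods to agent 1 yields $(2,2)$. ∎

## B Omitted Material from Section 4

*Proof of Lemma 2.* We use induction on $n$. For $n=1$, the agent's $1$-robust set is acceptable.

Let $n\ge2$. When agents leave, we renumber the others while preserving their order. Note that the number of sets required of an agent is one more than the number of agents above her.

*Case 1: Some agent accepts a set $B$ with $|B|\le1$.* Give $B$ to the agent $i$ with the largest number who accepts it.

An agent $j>i$ does not accept $B$. After $B$ is deleted, all her sets are $(n-2)$-robust and one is $(n-1)$-robust. The number of agents above her is unchanged.

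An agent $j<i$ has at least $n-j\ge1$ sets disjoint from $B$, all of them $(n-1)$-robust. She now has $n-j-1$ agents above her. So the induction hypothesis applies to the remaining $n-1$ agents.

*Case 2: No agent accepts a set with at most one good.* Every minimal acceptable set is then a union of two unacceptable sets. Repeatedly removing minimal acceptable sets shows that an $h$-robust set contains $\lceil h/2\rceil$ disjoint acceptable sets.

Agent 1 has an $n$-robust set and an $(n-1)$-robust set disjoint from it. From these she can cut
$$\lceil n/2\rceil+\lceil(n-1)/2\rceil=n$$
disjoint pieces that she accepts.

For a family $\mathcal Q$ of these pieces, let $\Gamma(\mathcal Q)$ be the set of agents who accept at least one member of $\mathcal Q$. Choose an inclusion-minimal nonempty family $\mathcal Q$ with $|\Gamma(\mathcal Q)|\le|\mathcal Q|$. One exists, because the family of all $n$ pieces satisfies this inequality.

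In fact $|\Gamma(\mathcal Q)|=|\mathcal Q|$. If $|\mathcal Q|=1$, this holds because agent 1 accepts every piece. Otherwise, it follows by applying minimality to $\mathcal Q$ with one piece removed. Minimality also gives Hall's condition for all proper subfamilies. Hence $\mathcal Q$ can be matched perfectly to $\Gamma(\mathcal Q)$, with each agent accepting her piece.

Allocate according to this matching, and let $n'=n-|\mathcal Q|$. If $n'=0$, we are done. Otherwise, no remaining agent accepts any allocated piece. After these pieces are deleted, her sets are $(n'-1)$-robust and one is $n'$-robust. The number of agents above her has not increased, so the induction hypothesis applies. ∎
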